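# Sharp instrumental variable bounds on the causal hazard ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instrumental variable identifies the population causal hazard ratio under a no-interaction or a rank invariance assumption. We determine exactly what it reveals when neither is imposed. A hazard ratio is compatible with the data if and only if the solution of an explicit differential equation stays below a threshold. The identified set is convex, and it equals an intersection of level sets of weighted Cox partial likelihoods whose cutoffs are entropies. These results hold for a family of first stage restrictions that runs from no restriction to the no-interaction assumption. We also obtain the sharp set for marginal structural Cox models with time-varying treatments and instruments, under arbitrary unmeasured confounding and informative censoring. For a point treatment, we construct uniformly valid confidence sets that need no density estimation, and give conditions under which they exceed the sharp set by $O_p(n^{-1/2})$.

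***Keywords*:** Informative censoring; Marginal structural Cox model; Partial identification; Partial likelihood; Sensitivity analysis

## 1 Introduction

The marginal structural Cox model (Hernán et al., 2000) summarizes the effect of a treatment on survival by one population hazard ratio. Wang et al. (2023) showed how to recover this ratio from a binary instrument when confounders are unmeasured. Their key assumption is that the additive effect of the instrument on the probability of treatment does not vary with the confounders.

This assumption can be severe. Suppose that controls cannot obtain the treatment, as in the screening trial they analyze. The assumption then says that uptake in the other arm is unrelated to the unmeasured variables, so that there is no unmeasured confounding at all. It is therefore important to know how much of a conclusion is due to the instrument itself. For a risk difference, the answer is given by the bounds of Robins (1989), Manski (1990) and Balke and Pearl (1997). To our knowledge, no counterpart exists for the hazard ratio. Linear programming does not apply, because the Cox model ties the potential survival curves together nonlinearly through an unknown baseline hazard.

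In this paper, we find the sharp bounds. The main observation is that each compatible hazard ratio has a smallest compatible baseline hazard, which can be computed forward in time. This reduces an infinite-dimensional search to one differential equation (Theorem 1). The resulting set is convex, and every value outside it is excluded by some weighted Cox partial likelihood (Theorem 2). Both conclusions extend to time-varying treatments, with no assumption on treatment switching or dropout (Theorem 3). The differential equation also leads to confidence sets (Theorem 4). The point identification result of Wang et al. (2023) appears as one end of a sensitivity analysis.

Earlier instrumental variable methods for the Cox model aim at point identification. Baer et al. (2023) augment the estimator of Wang et al. (2023), and Cui et al. (2023) carry the no-interaction approach to time-varying treatments. Tedesco et al. (2025) assume rank invariance. Kianian et al. (2021) change the target to the hazard ratio among compliers.

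In the literature on partial identification, we build on the description of compatible outcome distributions by Manski (2003) and Kitagawa (2021). Olivas-Martinez and Tchetgen Tchetgen (2026) combine an instrument with a sensitivity model to bound mean effects sharply. Bonvini et al. (2022) study sensitivity analysis for marginal structural models without an instrument. The closest work on the Cox model is that of Willems et al. (2025), who bound its coefficients under dependent censoring by applying the bounds of Peterson (1976) at fixed times and intersecting. Section 4 shows that intersecting pointwise bounds, even over all times, can leave the sign of the effect undetermined when the hazard ratio is in fact point identified.

## 2 Background

### 2.1 Framework and notation

The treatment $D$ and the instrument $Z$ take finitely many values, $X$ is a vector of covariates, and $f(z\mid X)=P(Z=z\mid X)>0$. Write $T$ and $C$ for the failure and censoring times, $Y=\min(T,C)$ and $\Delta=I(T\le C)$. Follow-up stops at $\tau<\infty$. The recorded outcome is $O=(Y,\Delta)$ if $Y<\tau$, and $O=\partial$ otherwise. Densities of $O$ are taken with respect to $\mu$, which is Lebesgue measure on $[0,\tau)\times\{0,1\}$ plus a unit mass at $\partial$.

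The potential outcomes are $T(d)$, $C(d)$ and $O(d)$, with $O=O(D)$. We assume that $T(d)$ and $C(d)$ have integrable hazards $\lambda_d^T$ and $\lambda_d^C$ on $[0,\tau)$, and that

$$\lambda_d^T(t)=\lambda(t)\theta_d(t),\qquad \theta_d(t)=\exp\{\psi^\top m_d(t)\}.\tag{1}$$

Here $\lambda$ is unknown and the $m_d$ are known functions of bounded variation. The *binary model* has $d\in\{0,1\}$ and $m_d=d$, so that $e^\psi$ is the causal hazard ratio.

**Assumption 1 (Instrument).** For each $d$ there is an unmeasured $U_d$ such that $Z\perp U_d\mid X$ and $(T(d),C(d))\perp(D,Z)\mid(X,U_d)$.

**Assumption 2 (Independent censoring).** $T(d)\perp C(d)$ for each $d$.

**Assumption 3 (First stage).** The vector $\pi_d=\{P(D=d\mid Z=z,X,U_d)\}_z$ lies in $\mathcal R_d(X)$. Here $\mathcal R_d(x)$ is a given closed convex subset of the unit cube that contains the origin and is measurable in $x$.

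We have three choices in mind. In the last two, $D$ is binary and $\mathcal R_0=\mathbf 1-\mathcal R_1$.

- **(R1) No restriction.** $\mathcal R_d$ is the whole cube.
- **(R2) Monotonicity.** The entries of $\pi_1$ increase in $z$, for an ordering of the instrument levels that may depend on $x$.
- **(R3) Bounded interaction.** $Z$ is binary, $\delta^D(X)=E(D\mid Z=1,X)-E(D\mid Z=0,X)\ne0$, and for a given $\Gamma\ge1$,
$$0\le\frac{E(D\mid Z=1,X,U_d)-E(D\mid Z=0,X,U_d)}{\delta^D(X)}\le\Gamma .$$

The ratio in (R3) has mean one given $X$. Thus $\Gamma=1$ is the no-interaction assumption.

The *identified set* $\Psi$ consists of those $\psi$ for which some joint law satisfies (1) and Assumptions 1–3 and reproduces the law of $(X,Z,D,O)$.

### 2.2 Instrumental variable bounds

Let $p_d(o,x)$ be the vector whose $z$th entry is the density of $P(O\in\cdot\,,D=d\mid Z=z,X=x)$. We assume that these densities exist. Define the *envelopes*

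$$g_d(o,x)=\inf\{s>0:p_d(o,x)\in s\,\mathcal R_d(x)\},\qquad g_d(o)=E\{g_d(o,X)\}.$$

Under (R1), $g_d(o,x)$ is the largest entry of $p_d(o,x)$. The same holds under (R2) when the entries are correctly ordered. Under (R3), it is the larger of this entry and $f_d^W(o,x)/\Gamma$, where

$$f_d^W(o,x)=(2d-1)\{p_{d,1}(o,x)-p_{d,0}(o,x)\}/\delta^D(x)$$

is the Wald density, provided that $f_d^W\ge0$.

Under (1) and Assumption 2, the density of $O(d)$ is

$$f_d(t,1)=\theta_d(t)\lambda(t)e^{-A_d(t)},\quad f_d(t,0)=\lambda_d^C(t)e^{-A_d(t)},\quad f_d(\partial)=e^{-A_d(\tau)},\tag{2}$$

where $A_d(t)=\int_0^t(\theta_d\lambda+\lambda_d^C)$. We call $f=(f_d)$ a *Cox family* with parameter $\psi$. The next result adapts the envelope argument of Manski (2003) and Kitagawa (2021).

**Proposition 1.** A Cox family is compatible with the observed law and Assumptions 1–3 if and only if, for every $d$, we have $f_d\ge g_d$ almost everywhere and

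$$\int g_d(o,X)\,d\mu(o)\le1\quad\text{almost surely}.\tag{3}$$

Under (R2), a compatible law can be chosen with $U_0=U_1$.

Under (R1), condition (3) is the instrumental inequality of Pearl (1995). If it fails, $\Psi$ is empty. We assume from now on that (3) holds and that $g_d(\partial)>0$, so that some subjects in each treatment group complete follow-up.

**Remark 1.** Wang et al. (2023) use one $U$ for both treatments, which implies Assumption 1. Our bounds are therefore valid in their model with the no-interaction assumption removed. They are also sharp there whenever the observed densities are ordered as in (R2), since (R1) and (R2) then have the same envelopes. This ordering holds if either monotonicity or the no-interaction assumption is true.

## 3 Identification and estimation of the sharp bounds

### 3.1 The identified set for the causal hazard ratio

By (2), the inequality $f_j(t,1)\ge g_j(t,1)$ is a lower bound on $\lambda(t)$. This bound increases with the hazard accumulated before $t$. Hazard in excess of the minimum therefore makes every later constraint harder to meet. Using the minimum at each time gives

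$$A_d'(t)=\theta_d(t)\max_j\frac{g_j(t,1)e^{A_j(t)}}{\theta_j(t)}+g_d(t,0)e^{A_d(t)},\qquad A_d(0)=0.\tag{4}$$

The maximum resembles the baseline hazard estimator of Breslow (1972), except that it takes the largest group-specific rate instead of pooling the groups.

**Theorem 1.**

(a) $\psi\in\Psi$ if and only if the solution of (4) exists on $[0,\tau]$ and satisfies
$$A_d(\tau)\le-\log g_d(\partial)\quad\text{for every }d.$$

(b) $\Psi$ is closed and convex. In the binary model, if failures occur in both treatment groups, $\Psi$ is a compact interval or is empty.

An average of Cox families is generally not a Cox family, so the usual mixture proof of convexity is unavailable. We use instead the log-concavity of (2) in $\psi$ and the log hazards. Koh (2022) uses log-concavity in a similar way to obtain convex outer sets in parametric games.

In the binary model, part (b) shows that the sign of the effect is identified as soon as $0\notin\Psi$. If there is no censoring before $\tau$, this happens exactly when $\int\max(g_0,g_1)\,d\mu>1$.

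**Remark 2.** A discrete baseline covariate $V$ can be added to (1) by applying Proposition 1 within its levels and treating the pairs $(d,v)$ as groups. With competing risks that each follow a model of the form (1), the first term in (4) becomes a sum with one term per cause. The proof of (a) and of convexity is unchanged.

### 3.2 A partial likelihood representation of the identified set

We next describe $\Psi$ without reference to the baseline hazard. Take bounded weights $w_d(o)\ge0$, and consider a pseudo-population whose group $d$ has outcome density $w_dg_d$. Its failure density and at-risk function are

$$n_d(t)=w_d(t,1)g_d(t,1),\qquad r_d(t)=w_d(\partial)g_d(\partial)+\sum_{\delta=0}^1\int_t^\tau w_d(s,\delta)g_d(s,\delta)\,ds .$$

With $n_+=\sum_dn_d$, and with terms of zero weight set to zero, define

$$\mathrm{Dev}_w(\psi)=\int_0^\tau\sum_dn_d\log\frac{n_d/n_+}{\theta_dr_d/\sum_j\theta_jr_j}\,dt,\qquad \mathrm{Ent}(w)=\sum_d\int w_d\log\frac{w_d}{r_d(0)}\;g_d\,d\mu .$$

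The first quantity is the amount by which the Cox log partial likelihood of the pseudo-population falls short of its saturated value. The second does not involve $\psi$.

**Theorem 2.** The identified set satisfies

$$\Psi=\bigcap_w\{\psi:\mathrm{Dev}_w(\psi)\le\mathrm{Ent}(w)\}.$$

Thus every weighted Cox regression gives valid bounds, and together they exhaust the information in the data. The proof constructs weights that exclude any given $\psi\notin\Psi$.

Two choices of weights are easy to interpret. First, consider a trial under (R2) in which a fraction $a_d$ of arm $d$ adheres. Taking $w=1$ shows that the per-protocol deviance at the true $\psi$ is at most $\sum_da_d\log(1/a_d)$.

Second, under (R3), take $w_d=E\{f_d^W(\cdot,X)\}/g_d\le\Gamma$. The deviance of the Wald densities at the true $\psi$ is then at most $2\log\Gamma$. At $\Gamma=1$ it must vanish, which recovers the point identification of Wang et al. (2023).

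### 3.3 Time-varying treatments and informative censoring

We now let treatment change at visits $0=t_0<\dots<t_{K-1}<\tau$, and drop Assumptions 1–3. At visit $k$, a subject with history $H_k$ receives an instrument $Z_k$ and then a treatment $D_k$, both with finitely many values. The history contains everything recorded so far, including time-varying covariates. After failure or censoring, $Z_k$ is set to a constant. Write $H_K$ for the complete record. A single baseline instrument is the case in which all later $Z_k$ are constant.

The index $d=(d_0,\dots,d_{K-1})$ now denotes a regime. Write $d\sim_td'$ if two regimes agree at all visits $t_k\le t$. A family of functions $(F_d)$ on $[0,\tau)$ is *non-anticipating* if $F_d(t)=F_{d'}(t)$ whenever $d\sim_td'$. We assume (1) with non-anticipating $m_d(t)$, such as current or cumulative treatment. Let $L_d$ be the first time at which the subject is censored or departs from $d$, with $L_d=\tau$ if neither occurs.

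**Assumption 4 (Sequential instrument).**

(i) The family $I\{T(d)\le t\}$ is non-anticipating.

(ii) If a failure is observed before $L_d$, then $T(d)=Y$. Otherwise $T(d)\ge L_d$.

(iii) $Z_k\perp T(d)\mid H_k$ for all $k$ and $d$.

Part (ii) allows a failure to coincide with censoring. Nothing is assumed about why subjects switch treatment or drop out.

We track two quantities: the mass $G$ that is known to have failed, and the additional mass $B$ that may have failed. Start from

$$G_d^K(t)=I(\Delta=1,\;Y\le t,\;Y<L_d),\qquad B_d^K(t)=I(L_d\le t).$$

For $k=K-1,\dots,0$, put $(G^{k,z},B^{k,z})=E\{(G^{k+1},B^{k+1})\mid H_k,Z_k=z\}$ and

$$dG_d^k=\max_z\,dG_d^{k,z},\qquad B_d^k(t)=\inf_{z,\;u\ge t,\;d'\sim_td}\{G_{d'}^{k,z}(u)+B_{d'}^{k,z}(u)-G_{d'}^k(u)\}.\tag{5}$$

Here $z$ ranges over the values that are possible given $H_k$, and the maximum is the smallest measure dominating all the $dG_d^{k,z}$. Finally, let $(G,B)=E(G^0,B^0)$. Chen and Zhang (2023) also use backward induction with instrumental variable bounds, in order to choose dynamic regimes.

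**Theorem 3.** Suppose that the observed failure times have a density, and that each regime is followed until $\tau$ with positive probability. If some $B^k$ takes a negative value with positive probability, then Assumption 4 is false. Otherwise $G_d$ has a density $g_d$, and the following hold under (1) and Assumption 4.

(a) $\psi$ is in the identified set if and only if the solution of
$$A_d'(t)=\theta_d(t)\max_j\frac{g_j(t)e^{A_j(t)}}{\theta_j(t)},\qquad A_d(0)=0,$$
exists on $[0,\tau]$ and satisfies $e^{-A_d(t)}\ge1-G_d(t)-B_d(t)$ for all $d$ and all $t<\tau$.

(b) The identified set is closed and convex. It is the intersection over $t<\tau$ of the sets in Theorem 2 computed with horizon $t$ and envelopes
$$g_d(s,1)=g_d(s),\qquad g_d(s,0)=0,\qquad g_d(\partial)=1-G_d(t)-B_d(t).$$

With one visit and $D=Z$, Theorem 3 gives the sharp bounds on the hazard ratio in a randomized trial with arbitrarily informative censoring.

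### 3.4 Estimation

We return to the setting of Section 3.1. Equation (4) involves maxima of densities, but it can be used without estimating densities. A guess at the maximizers gives an outer bound that depends only on weighted distribution functions. We learn this guess on one sample and test it on another. Ji et al. (2023) use the same principle for bounds on linear functionals.

Suppose that $f(z\mid x)$ and $\mathcal R_d$ are known, as in a randomized trial under (R1) or (R2). Suppose also that $f(z\mid x)\ge c$ and $g_d(\partial)\ge2c$ for a known $c>0$, and that $\psi$ ranges over a compact convex set $\Theta$.

Fix a bounded nondecreasing function $\phi$ with two bounded derivatives such that $\phi(a)=e^a$ for $a\le-\log c$. Solve (4) with $e^{A_j}$ replaced by $\phi(A_j)$, and put

$$b(\psi)=\max_d\{g_d(\partial)-e^{-A_d(\tau)}\}.$$

The proof of Theorem 1 shows that $\Psi=\{\psi:b(\psi)\le0\}$.

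A *rule* $\xi=(\sigma,y,d^*)$ has three components:

- a group $\sigma(t)$ for each time $t$;
- vectors $y_d(o,x)$, with entries bounded in absolute value by $1/c$, such that $y_d(o,x)^\top\pi\le1$ for all $\pi\in\mathcal R_d(x)$;
- a group $d^*$ whose constraint at $\tau$ is tested.

For example, $y_d$ may be a unit vector that selects one level of the instrument. Give each subject the weight $W=y_{D,Z}(O,X)/f(Z\mid X)$, except that $W=0$ for a failure with $\sigma(Y)\ne D$. Let

$$\widehat N_{j\delta}(t)=\mathbb P_n\{WI(D=j,\Delta=\delta,Y\le t,Y<\tau)\},\qquad \widehat N_\partial=\mathbb P_n\{WI(D=d^*,O=\partial)\}.$$

Starting from zero, one pass through the ordered times computes

$$d\widehat A_d(t)=\sum_j\frac{\theta_d(t)}{\theta_j(t)}\phi\{\widehat A_j(t-)\}\,d\widehat N_{j1}(t)+\phi\{\widehat A_d(t-)\}\,d\widehat N_{d0}(t)\tag{6}$$

and $\widehat b(\psi,\xi)=\widehat N_\partial-\exp\{-\widehat A_{d^*}(\tau)\}$. Let $b(\psi,\xi)$ be the same quantity computed from $N=E\widehat N$. Let $\widehat s^{\,2}$ be the sample variance of the derivatives of $\widehat b$ with respect to the $n$ empirical masses.

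For each $\psi$, choose a rule $\xi_\psi$ using an independent training sample of size $n$. For $0<\alpha\le1/2$, define

$$\widehat\Psi=\{\psi\in\Theta:\sqrt n\;\widehat b(\psi,\xi_\psi)\le z_{1-\alpha}\widehat s+1/\log n\},$$

where $z_{1-\alpha}$ is a standard normal quantile.

**Theorem 4.**

(a) Uniformly over observed laws, $\psi\in\Theta$ and rules $\xi$, the statistic $\widehat b(\psi,\xi)$ is asymptotically linear for $b(\psi,\xi)$, with remainder $O_p\{n^{-3/4}(\log n)^{1/2}\}$. However the rules are trained,
$$\liminf_{n\to\infty}\;\inf_P\;\inf_{\psi\in\Psi\cap\Theta}P(\psi\in\widehat\Psi)\ge1-\alpha .$$

(b) Suppose that $\xi_\psi$ maximizes the training version of $\widehat b(\psi,\cdot)$ over a class $\Xi$. Let $\epsilon_\Xi$ be the largest error $|\widehat N-N|$ over $\Xi$, all components, all times and both samples. Let $a_\Xi=\sup_{\psi\in\Theta}\{b(\psi)-\sup_{\xi\in\Xi}b(\psi,\xi)\}$. Then, for a constant $M$,
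$$\sup_{\psi\in\widehat\Psi}b(\psi)\le a_\Xi+M(\epsilon_\Xi+n^{-1/2}).$$

(c) Suppose that some Cox family with parameter in $\Theta$ dominates $(1+\eta)g$ for some $\eta>0$. Then $\operatorname{dist}(\psi,\Psi)\le M'\max\{b(\psi),0\}$ on $\Theta$, for a constant $M'$.

Under (R1) or (R2), the condition in (c) holds if the model is correct, with parameter in $\Theta$, and the entries of each $\pi_d$ are bounded away from one.

**Corollary 1.** Assume (R2) with a binary instrument that encourages treatment for every $x$, and suppose that $\Psi\cap\Theta\neq\emptyset$. Let $y_d$ select $z=d$, and let $\Xi$ contain the rules whose $\sigma$ switches at most $\nu\ge1$ times.

(a) If $\nu\to\infty$ and $\nu=o(n^{1/2})$, then $\sup_{\psi\in\widehat\Psi}\operatorname{dist}(\psi,\Psi)\to0$ in probability. No smoothness is needed.

(b) Let $\nu$ be fixed. Suppose that, for each $\psi\in\Theta$, some maximizing index in the equation defining $b(\psi)$ switches at most $\nu$ times. If the condition in Theorem 4(c) holds, the same supremum is $O_p(n^{-1/2})$.

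## 4 An example

Consider the binary model with no covariates, $\tau=1/2$ and no censoring before $\tau$. Let

$$g_0(t,1)=I(t<\tfrac14),\quad g_0(\partial)=\tfrac12,\qquad g_1(t,1)=2(1-t)I(t\ge\tfrac14),\quad g_1(\partial)=\tfrac14 .$$

In arm $Z=0$, the untreated and the treated have densities $g_0$ and $4g_1/9$. In arm $Z=1$, they have densities $7g_0/12$ and $g_1$. The nonadherence rates are $1/4$ and $7/16$, and the envelopes under (R1) or (R2) are $g_0$ and $g_1$.

The sharp bounds on the potential survival probabilities without the Cox model are as follows.

| | $P\{T(0)\ge t\}$ | $P\{T(1)\ge t\}$ |
|---|---|---|
| $t<1/4$ | $[3/4-t,\;1-t]$ | $[9/16,\;1]$ |
| $t\ge1/4$ | $[1/2,\;3/4]$ | $[(1-t)^2,\;(1-t)^2+7/16]$ |

The two intervals overlap at every time. Converting them to bounds on $\theta=e^\psi$ and intersecting over $t$ gives $[\log_2(16/11),2]\approx[0.54,2]$.

Solving (4) gives $e^{-A_1(\tau)}=(3/4)^\theta-5/16$ and $A_0=A_1/\theta$. The two conditions in Theorem 1 are therefore

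$$(3/4)^\theta\ge9/16,\qquad (3/4)^\theta-(1/2)^\theta\ge5/16 .$$

The first says that $\theta\le2$. The left side of the second is strictly increasing on $(0,2]$, because $(3/2)^2<\log2/\log(4/3)$, and equality holds at $\theta=2$. Hence the hazard ratio is point identified and equals 2.

The no-interaction assumption fails here, and the closed-form expression of Wang et al. (2023) equals $10/9$. The example is extreme by design. It shows that proportional hazards can carry information that no collection of pointwise bounds captures.

## 5 Discussion

We have characterized the causal hazard ratios that are compatible with an instrument, for point and time-varying treatments. Sharp bounds need not be narrow. With rare outcomes and substantial nonadherence they will usually be wide. Without censoring, they reduce to a pointwise bound at $\tau$ when one group attains the maximum in (4) throughout. In such cases, Theorem 1 shows that a more precise conclusion must rest on further assumptions.

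Some questions remain. First, when the ordering in Remark 1 fails, requiring a common $U$ may give a smaller set; see Kitagawa (2021). Second, Assumption 3 excludes restrictions that keep treatment probabilities away from zero. These add upper bounds on $f_d$, to which our convexity argument does not apply. Third, Theorem 4 does not cover an estimated instrument propensity, an estimated $\delta^D$ in (R3), or time-varying treatments. Under one-sided noncompliance, its coverage and consistency statements apply, but the condition in part (c) fails. We have not studied finite sample performance.

---

# Supplementary Material

## S1 Proof of Proposition 1

*Necessity.* By Assumption 1, for a measurable set $S$,

$$P(O\in S,D=d\mid Z=z,X)=E[I\{O(d)\in S\}\,\pi_{d,z}\mid X].$$

Let $f_d(o\mid x)$ be the density of the absolutely continuous part of the law of $O(d)$ given $X=x$. Then

$$p_d(o,x)=f_d(o\mid x)\,E\{\pi_d\mid O(d)=o,X=x\}.$$

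The last factor lies in the closed convex set $\mathcal R_d(x)$. Hence $f_d(o\mid x)\ge g_d(o,x)$. Integrating over $o$ gives (3), and averaging over $x$ gives $f_d\ge g_d$.

*Sufficiency.* Put $a_d(x)=\int g_d(o,x)\,d\mu$ and $a_d=E\{a_d(X)\}$. Define

$$f_d(o\mid x)=g_d(o,x)+\frac{1-a_d(x)}{1-a_d}\{f_d(o)-g_d(o)\},$$

omitting the second term if $a_d=1$. This is a probability density for almost every $x$, and its average is $f_d$. Since $\mathcal R_d(x)$ is compact and convex and contains the origin, $p_d(o,x)\in f_d(o\mid x)\mathcal R_d(x)$. In particular, $p_{d,z}(o,x)\le f_d(o\mid x)$.

Draw $(X,Z,D,O)$ from the observed law. Set $O(d)=O$ if $D=d$. Otherwise draw $O(d)$ from the density proportional to $f_d(\cdot\mid X)-p_{d,Z}(\cdot,X)$. Given $(X,Z)$, the density of $O(d)$ is then $f_d(\cdot\mid X)$.

Next draw $(T(d),C(d))$, using fresh randomness, from its conditional law given $O(d)$ in the model with independent times and the given hazards. Then (1) and Assumption 2 hold. Assumption 1 holds with $U_d=O(d)$. Assumption 3 holds because $\pi_d=p_d(U_d,X)/f_d(U_d\mid X)$.

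*A common $U$.* Under (R2), $\mathcal R_1(x)$ is a simplex. Let $v_i(x)$ be its vertices and $\beta_i$ its barycentric coordinates. In the law just constructed, put

$$q_d(o,x)=\{P(D=1\mid Z=z,X=x,O(d)=o)\}_z\in\mathcal R_1(x).$$

Since $\beta_i$ is affine,

$$\omega_i(x)=\int\beta_i\{q_d(o,x)\}f_d(o\mid x)\,d\mu=\beta_i[\{P(D=1\mid z,x)\}_z]$$

does not depend on $d$.

Given $(X,Z)$, draw $U=i$ with probability $\omega_i(X)$. Then independently draw $D$ with success probability $v_{i,Z}(X)$, and each $O(d)$ from the density $\beta_i(q_d)f_d(\cdot\mid X)/\omega_i(X)$. Because $\sum_i\beta_i(q_d)v_i=q_d$, the law of $(X,Z,D,O(d))$ is unchanged for each $d$. Complete $(T(d),C(d))$ as before. ∎

## S2 Proof of Theorem 1

Sections S2 and S3 characterize the $\psi$ for which some Cox family dominates $g$. They use only that $g$ is nonnegative and integrable, with $g_d(\partial)>0$. The first lemma is a classical comparison principle.

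**Lemma S1.** Let $F(t,a)$ be nondecreasing in each coordinate of $a$, and locally Lipschitz in $a$ with an integrable constant. Suppose that $A$ and $\tilde A$ are absolutely continuous, start at zero, and satisfy $A'\le F(t,A)$ and $\tilde A'\ge F(t,\tilde A)$. Then $A\le\tilde A$.

*Proof.* Put $u=\sum_d(A_d-\tilde A_d)_+$. On a compact time interval,

$$F_d(t,A)-F_d(t,\tilde A)\le F_d(t,A\vee\tilde A)-F_d(t,\tilde A)\le\ell(t)u$$

for an integrable $\ell$. Gronwall's inequality gives $u=0$. ∎

**Lemma S2.** Let $f^0$ and $f^1$ be Cox families with parameters $\psi^0$ and $\psi^1$, and let $0<u<1$. Some Cox family with parameter $(1-u)\psi^0+u\psi^1$ dominates $(f^0)^{1-u}(f^1)^u$.

*Proof.* Take the weighted geometric means of the baseline hazards and of the censoring hazards. Each hazard factor in (2) is then the geometric mean of the original factors. By the inequality between arithmetic and geometric means, $A_d\le(1-u)A_d^0+uA_d^1$. Substitute in (2). ∎

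*Part (a).* The right side of (4) satisfies the conditions of Lemma S1. Suppose that a Cox family with cumulative hazards $\tilde A$ dominates $g$. Then

$$\lambda\ge\max_jg_j(t,1)e^{\tilde A_j}/\theta_j,\qquad \lambda_d^C\ge g_d(t,0)e^{\tilde A_d},\qquad \tilde A_d(\tau)\le-\log g_d(\partial).$$

Lemma S1 gives $0\le A\le\tilde A$ wherever the solution of (4) exists. The solution therefore extends to $[0,\tau]$ and satisfies the stated bounds.

Conversely, suppose that the solution satisfies these bounds. Let $\lambda$ be the maximum in (4), and let $\lambda_d^C$ be its last term. These hazards are integrable, and their Cox family dominates $g$. Proposition 1 completes the proof.

*Part (b).* Convexity follows from Lemma S2.

For closedness, replace the exponential in (4) by a bounded, smooth, nondecreasing function that agrees with it up to $-\log\min_dg_d(\partial)$. The solutions of both equations are nondecreasing. Thus one satisfies the bounds in (a) if and only if the other does, and in that case they coincide. The modified solution exists for all $\psi$ and is continuous in $\psi$ by Gronwall's inequality. Hence $\Psi$ is closed.

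In the binary model, domination implies

$$\int_0^\tau g_d(t,1)\,dt\le e^{\psi d}\int_0^\tau\lambda(t)\,dt\le-\log g_d(\partial),\qquad d=0,1.$$

Taking ratios shows that $\Psi$ is bounded. ∎

## S3 Proof of Theorem 2

Write $\chi(a,b)=a\log(a/b)-a+b\ge0$ and $c_d(t)=w_d(t,0)g_d(t,0)$. We first show that, for every Cox family,

$$\sum_d\int w_dg_d\log\frac{w_dg_d}{r_d(0)f_d}\,d\mu=\mathrm{Dev}_w(\psi)+\int\chi\Big(n_+,\lambda\sum_j\theta_jr_j\Big)dt+\sum_d\int\chi(c_d,\lambda_d^Cr_d)\,dt,\tag{S1}$$

where both sides may be infinite. This is a population form of the profile likelihood interpretation of the partial likelihood (Johansen, 1983).

Groups with $r_d(0)=0$ contribute nothing. For any other group, the ratio inside the logarithm is $r_d(t)e^{A_d(t)}/r_d(0)$ multiplied by

- $n_d/(\theta_d\lambda r_d)$ at $(t,1)$;
- $c_d/(\lambda_d^Cr_d)$ at $(t,0)$;
- 1 at $\partial$, where we set $t=\tau$.

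Since $r_d'=-(n_d+c_d)$, the chain rule and Fubini's theorem give

$$\int w_dg_d\log\frac{r_d}{r_d(0)}\,d\mu=-\int(n_d+c_d)\,dt,\qquad \int w_dg_dA_d\,d\mu=\int r_d(\theta_d\lambda+\lambda_d^C)\,dt.$$

The contribution of group $d$ is therefore $\int\{\chi(n_d,\theta_d\lambda r_d)+\chi(c_d,\lambda_d^Cr_d)\}\,dt$. The sum $\sum_d\chi(n_d,\theta_d\lambda r_d)$ equals the integrand of $\mathrm{Dev}_w(\psi)$ plus $\chi(n_+,\lambda\sum_j\theta_jr_j)$. This proves (S1).

Suppose that $\psi\in\Psi$, and take a Cox family $f\ge g$. The left side of (S1) is at most $\mathrm{Ent}(w)$, so $\mathrm{Dev}_w(\psi)\le\mathrm{Ent}(w)$.

Now suppose that $\psi\notin\Psi$. For small $s_0>0$, the criterion of Theorem 1 holds for $s_0g$, because the solution of (4) tends to zero with $s_0$. Truncate the exponential as in Section S2, at the level required for $s_0g$, and let $A^s$ be the solution for $sg$. The function

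$$s\mapsto\min_d\{e^{-A_d^s(\tau)}-sg_d(\partial)\}$$

is continuous on $[s_0,1]$, nonnegative at $s_0$ and negative at 1. It vanishes at some $s<1$.

For this $s$, Section S2 gives a Cox family $f\ge sg$, with cumulative hazards $A=A^s$. Let $\sigma(t)$ be the smallest maximizing index in (4). The equality $f_d=sg_d$ holds at every $(t,0)$, at $(t,1)$ when $d=\sigma(t)$, and at $\partial$ for some $d=d^*$.

Solve the backward linear system

$$-r_d'=\lambda_d^Cr_d+I\{\sigma(t)=d\}\,\lambda\sum_j\theta_jr_j,\qquad r_d(\tau)=I(d=d^*).$$

Its coefficients are nonnegative and integrable. The solution is therefore bounded and nonnegative, with $r_{d^*}(0)\ge1$. Define the bounded weights

$$w_d(t,1)=I\{\sigma(t)=d\}\frac{se^{A_d}\sum_j\theta_jr_j}{\theta_d},\qquad w_d(t,0)=se^{A_d}r_d,\qquad w_d(\partial)=\frac{I(d=d^*)}{g_d(\partial)}.$$

Then $n_d=I(\sigma=d)\lambda\sum_j\theta_jr_j$ and $c_d=\lambda_d^Cr_d$. Hence $r_d$ is the at-risk function of these weights, and both $\chi$ terms in (S1) vanish. Moreover, $f_d=sg_d$ wherever $w_d>0$. Thus (S1) becomes

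$$\mathrm{Dev}_w(\psi)=\mathrm{Ent}(w)+\log(1/s)\sum_dr_d(0)>\mathrm{Ent}(w).\qquad∎$$

## S4 Proof of Theorem 3

Call a family of functions *admissible* if it is nonnegative, nondecreasing, right-continuous and non-anticipating. Define

$$\mathcal K(G,B)=\{G+Q:Q\text{ is admissible and }Q\le B\}.$$

The proof rests on the fact that sets of this form are preserved by intersections and by mixtures.

**Lemma S3.** Suppose that $G^{k,z}$ and $B^{k,z}$ are admissible. Then

$$\bigcap_z\mathcal K(G^{k,z},B^{k,z})=\mathcal K(G^k,B^k).$$

Moreover, $G^k$ is admissible, and $B^k$ is admissible if it is nonnegative.

*Proof.* The maximum of measures commutes with restriction to $[0,t]$, so $G^k$ is admissible. A family $F$ belongs to the intersection exactly when $Q=F-G^k$ is admissible and $Q\le G^{k,z}+B^{k,z}-G^k$ for all $z$.

An admissible $Q$ satisfies $Q_d(t)=Q_{d'}(t)\le Q_{d'}(u)$ whenever $d'\sim_td$ and $u\ge t$. These inequalities therefore imply $Q\le B^k$. The converse follows by taking $u=t$ and $d'=d$ in (5).

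The index set in (5) shrinks as $t$ grows, and depends on $d$ only through its class under $\sim_t$. So $B^k$ is nondecreasing and non-anticipating. It is right-continuous because the functions in (5) are, and because $\sim_t$ is constant from one visit until just before the next. ∎

**Lemma S4.** Let $G$ and $B$ be bounded random admissible families, and let $F\in\mathcal K(EG,EB)$. There is a random $\tilde F\in\mathcal K(G,B)$ with $E\tilde F=F$.

*Proof.* We assign the excess failures $Q=F-EG$ to the mass that became available first. Put $B_d(0-)=0$. For each $(d,t)$, let

$$u=\inf\{v\ge0:EB_d(v)\ge Q_d(t)\}.$$

Then $u\le t$ and $EB_d(u-)\le Q_d(t)\le EB_d(u)$. Let $\rho$ be the smallest number in $[0,1]$ such that $Q_d(t)=(1-\rho)EB_d(u-)+\rho EB_d(u)$. Set

$$\tilde Q_d(t)=(1-\rho)B_d(u-)+\rho B_d(u).$$

Then $E\tilde Q=Q$ and $0\le\tilde Q\le B$. The pair $(u,\rho)$ is lexicographically nondecreasing in $t$, so $\tilde Q$ is nondecreasing. The construction uses only $Q_d(t)$ and the restrictions of $B_d$ and $EB_d$ to $[0,t]$, so $\tilde Q$ is non-anticipating. Passing to right limits preserves all these properties. Take $\tilde F=G+\tilde Q$. ∎

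We now show that the families $F_d(t)=P\{T(d)\le t\}$ compatible with Assumption 4 are exactly those in $\mathcal K(G,B)$.

*Necessity.* Put $F_d^k(t)=P\{T(d)\le t\mid H_k\}$. By (i) and (ii), $F^K\in\mathcal K(G^K,B^K)$. By (iii), $F^k=E(F^{k+1}\mid H_k,Z_k=z)$ for each possible $z$. Hence $F^{k+1}\in\mathcal K(G^{k+1},B^{k+1})$ implies that $F^k\in\mathcal K(G^{k,z},B^{k,z})$ for every such $z$. Lemma S3 gives $F^k\in\mathcal K(G^k,B^k)$, and in particular $B^k\ge0$. Induction and a final average give $F\in\mathcal K(G,B)$.

*Sufficiency.* Suppose that all $B^k\ge0$. By (5) and induction, $G^k+B^k\le1$. Let $F\in\mathcal K(G,B)$. Lemma S4 gives $F^0\in\mathcal K(G^0,B^0)$, a function of $H_0$ with mean $F$.

Given $F^k$, Lemma S3 places it in $\mathcal K(G^{k,Z_k},B^{k,Z_k})$. Apply Lemma S4 conditionally on $(H_k,Z_k)$. This gives a function $F^{k+1}\in\mathcal K(G^{k+1},B^{k+1})$ of $H_{k+1}$ with

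$$E(F^{k+1}\mid H_k,Z_k)=F^k.$$

The formula in Lemma S4 makes these choices measurable.

Draw an independent uniform variable $\zeta$, and set $T(d)=\inf\{t<\tau:F_d^K(t)\ge\zeta\}$, with $T(d)=\tau$ if the set is empty. Parts (i) and (ii) hold because $F^K\in\mathcal K(G^K,B^K)$. Also, $P\{T(d)\le t\mid H_k,Z_k\}=F_d^k(t)$, which gives (iii). The marginal distribution functions are $F_d$.

*The Cox model.* By (5),

$$dG_d^k\le E\{dG_d^{k+1}/P(Z_k\mid H_k)\mid H_k\}.$$

So $G_d$ gives no mass to a set that is null for the observed failure time, and it has a density. Equation (5) also gives $1-G_d^k-B_d^k\ge E(1-G_d^{k+1}-B_d^{k+1}\mid H_k)$. Hence $1-G_d-B_d$ is at least the positive probability of following $d$ until $\tau$.

The family $F_d=1-e^{-\tilde A_d}$, with $\tilde A_d=\int\theta_d\lambda$, is non-anticipating. It lies in $\mathcal K(G,B)$ exactly when

$$\theta_d\lambda e^{-\tilde A_d}\ge g_d\quad\text{and}\quad e^{-\tilde A_d}\ge1-G_d-B_d .$$

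Part (a) now follows from Lemma S1, as in Section S2.

For (b), the condition in (a) holds exactly when the criterion of Theorem 1 holds at every horizon $t<\tau$. Indeed, the positive lower bound on $1-G_d-B_d$ then keeps the solution bounded up to $\tau$. Apply Sections S2 and S3 at each horizon. ∎

## S5 Proof of Theorem 4 and Corollary 1

All constants in Steps 1–4 are uniform over observed laws, rules and $\psi\in\Theta$. We have $|W|\le c^{-2}$. Write (6) as

$$d\widehat A=\sum_lv_l\{t,\widehat A(t-)\}\,d\widehat N_l,\qquad l=(j,\delta),$$

and let $A^\xi$ be its population version. The functions $v_l(t,a)$ and their Jacobians $\nabla v_l$ in $a$ are bounded, Lipschitz in $a$, and of bounded variation in $t$. The paths $\widehat A$ and $A^\xi$ have uniformly bounded variation.

*Step 1: every rule gives an outer bound.* Since $y_d^\top p_d(o,x)\le g_d(o,x)$, the density of $N_{j\delta}$ is at most $g_j(t,\delta)$, and $N_\partial\le g_{d^*}(\partial)$. The density of $N_{j1}$ vanishes unless $j=\sigma(t)$. Thus $A^\xi$ is a subsolution of the truncated version of (4). Lemma S1 gives

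$$b(\psi,\xi)\le b(\psi).\tag{S2}$$

Equality holds if $y$ attains the envelopes and $\sigma$ and $d^*$ are maximizers.

*Step 2: stability.* Let $\epsilon$ be the largest error $|\widehat N-N|$ for the rule $\xi$. Put $V=\widehat A-A^\xi$ and

$$S(t)=\sum_l\int_0^tv_l(s,A^\xi)\,d(\widehat N_l-N_l),\qquad h_l(s)=v_l\{s,\widehat A(s-)\}-v_l\{s,A^\xi(s)\}.$$

Then $V=S+\sum_l\int h_l\,d\widehat N_l$. Integration by parts gives $\sup|S|=O(\epsilon)$. Gronwall's inequality for the bounded measure $\sum_l|d\widehat N_l|$ then gives

$$\sup|V|=O(\epsilon),\qquad|\widehat b(\psi,\xi)-b(\psi,\xi)|=O(\epsilon).\tag{S3}$$

For a fixed rule, $\epsilon=O_p(n^{-1/2})$ by symmetrization and Doob's maximal inequality.

*Step 3: linearization.* Let $\kappa_n$ be the supremum of $|(\widehat N_l-N_l)(J)|$ over $l$ and over intervals $J\subset[0,\tau)$ with $P(Y\in J)\le n^{-1/2}$. Apply Bernstein's inequality to the positive and negative parts of $W$, for intervals whose ends lie on a grid of $n$ quantiles of $Y$. A union bound and monotonicity between grid points give

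$$\kappa_n=O_p\{n^{-3/4}(\log n)^{1/2}\}.$$

Divide $[0,\tau)$ into at most $\lceil n^{1/2}\rceil$ such intervals, and integrate by parts on each. With TV denoting total variation,

$$\sup_t\Big|\int_0^th_l\,d(\widehat N_l-N_l)\Big|\le\{\lceil n^{1/2}\rceil\sup|h_l|+\mathrm{TV}(h_l)\}\,\kappa_n=O_p(\kappa_n).$$

A Taylor expansion of $h_l$ in $\int h_l\,dN_l$ now yields

$$V(t)=S(t)+\sum_l\int_0^t\nabla v_l(s,A^\xi)V(s)\,dN_l(s)+R(t),$$

where $\sup|R|=O_p\{n^{-3/4}(\log n)^{1/2}\}$.

Let the row vector $\gamma$ solve $d\gamma=-\gamma\sum_l\nabla v_l(t,A^\xi)\,dN_l$, with $\gamma_d(\tau)=I(d=d^*)e^{-A_{d^*}^\xi(\tau)}$. Integration by parts gives $\gamma(\tau)V(\tau)=\int\gamma\,dS+O(\sup|R|)$. Expanding the exponential in $\widehat b$, we obtain

$$\widehat b-b(\psi,\xi)=(\mathbb P_n-P)\,\mathrm{IF}+O_p\{n^{-3/4}(\log n)^{1/2}\},$$

$$\mathrm{IF}=W\big[I(O=\partial,D=d^*)+I(Y<\tau)\,\gamma(Y)\,v_{D\Delta}\{Y,A^\xi(Y)\}\big].$$

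*Step 4: coverage.* By the chain rule, the derivative of $\widehat b$ with respect to an empirical mass is IF with $A^\xi(Y)$ replaced by $\widehat A(Y-)$ and $\gamma$ replaced by $\widehat\gamma$. Here

$$\widehat\gamma(t)=\widehat\gamma(\tau)+\sum_l\int_{(t,\tau)}\widehat\gamma(s)\nabla v_l\{s,\widehat A(s-)\}\,d\widehat N_l(s),$$

with $\widehat\gamma_d(\tau)=I(d=d^*)e^{-\widehat A_{d^*}(\tau)}$. The argument of Step 2, run backward in time, gives $\sup|\widehat\gamma-\gamma|=O(\epsilon)$. Since IF is bounded, $\widehat s-s=O_p(n^{-1/4})$, where $s^2=\operatorname{var}(\mathrm{IF})$.

Let $\psi\in\Psi$ and condition on the training sample. By (S2) and Step 3, the probability that $\psi\notin\widehat\Psi$ is at most

$$P\{\sqrt n(\mathbb P_n-P)\mathrm{IF}>z_{1-\alpha}s+1/(2\log n)\}+o(1).$$

If $s\ge(\log n)^{-2}$, this is at most $\alpha+o(1)$ by the Berry–Esseen theorem. Otherwise it is $o(1)$ by Chebyshev's inequality. This proves (a).

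For (b), apply (S3) twice on the training sample and once on the test sample. This gives

$$b(\psi)\le a_\Xi+\widehat b(\psi,\xi_\psi)+O(\epsilon_\Xi).$$

Since $\widehat s$ is bounded, $\widehat b(\psi,\xi_\psi)$ is at most a constant times $n^{-1/2}$ on $\widehat\Psi$.

*Step 5: part (c).* Let $0<b=b(\psi)\le c$. Then $e^{-A_d(\tau)}\ge g_d(\partial)-b\ge c$, so the truncation is inactive. The solution of (4) gives a Cox family that dominates $\{1-b/(2c)\}g$, and hence dominates $e^{-b/c}g$.

Put $u=b/\{c\log(1+\eta)\}$. If $u<1$, apply Lemma S2 with weight $u$ on the family that dominates $(1+\eta)g$. The result dominates $g$, so $\operatorname{dist}(\psi,\Psi)\le u\operatorname{diam}\Theta$. If $u\ge1$ or $b>c$, then $b$ is bounded away from zero, and the bound $\operatorname{dist}(\psi,\Psi)\le\operatorname{diam}\Theta$ suffices. This proves (c).

*Step 6: Corollary 1.* The stated $y_d$ attains the envelopes. For a rule with at most $\nu$ switches, each $\widehat N_{j1}-N_{j1}$ is a sum of at most $\nu+1$ increments of one weighted empirical process. Hence $\epsilon_\Xi=O_p(\nu n^{-1/2})$. Under the conditions of (b), $a_\Xi=0$ by Step 1, and Theorem 4(b) and (c) give the rate.

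For (a), fix $\psi$ and approximate a maximizing $\sigma$ in measure by step functions. The corresponding $N_l$ converge uniformly. By the argument of Step 2, $\sup_{\xi\in\Xi}b(\psi,\xi)\to b(\psi)$ as $\nu\to\infty$. These functions of $\psi$ share a Lipschitz constant, so $a_\Xi\to0$. Theorem 4(b) gives $\sup_{\psi\in\widehat\Psi}b(\psi)\le o_p(1)$. Since $b$ is continuous and positive outside $\Psi$, compactness of $\Theta$ gives the claim. ∎
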